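# A Short Proof of Convergence for Online Learning in Interacting Particle Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharrock, Kantas and Pavliotis proved that two online estimators for a stochastic interacting particle system, one of which observes only three particles, almost surely drive the gradient of the asymptotic log-likelihood to zero as $t\to\infty$ and then $N\to\infty$. We give a short, self-contained proof of this theorem. One telescoping estimate, applied twice, replaces both the Poisson equations and the cycles of stopping times in the original argument. The limit $N\to\infty$ is taken at equilibrium, without Wasserstein bounds for empirical measures. The proof covers the full setting of the theorem. It also allows non-monotone learning rates, and removes the dimension-dependent term from the rate in $N$.

## 1 Introduction

Interacting particle systems (IPSs), and the McKean–Vlasov SDEs (MVSDEs) which describe their large-population limits, are classical objects in probability [9, 17]. Likelihood inference for these models goes back to Kasonga [7]. When the data arrive as a long stream, it is natural to update the estimate recursively, by stochastic gradient descent in continuous time [10, 14].

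Sharrock, Kantas and Pavliotis [11] showed that three observed particles suffice for this. Their main convergence theorem [11, Theorem 26] states that, for their three-particle estimator and for an estimator which sees the whole system,

$$\lim_{N\to\infty}\limsup_{t\to\infty}|\partial_\theta\mathcal L(\theta^N_t)|=0\quad\text{almost surely},$$

where $\mathcal L$ is the asymptotic negative log-likelihood. The objective need not be convex, and the estimates need not be bounded.

Their proof passes through nine technical lemmas. For fixed $N$, it controls the fluctuations by parameter-dependent Poisson equations, and follows the excursions of the gradient between two interlaced sequences of stopping times. For large $N$, it compares six auxiliary pseudo log-likelihood processes. In this paper, we show that these constructions can all be avoided.

### 1.1 Contributions

**A simpler proof.** The argument has three steps.

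1. For a centred observable $f$, we write $f(\theta_t,\cdot)$ as the sum of its increments over past unit intervals. Each increment has the size of the learning rate, and the particles forget it exponentially fast. This bounds $\mathbb E f(\theta_t,X_t)$, where $X_t$ is the state of the system.
2. We apply Itô's formula and this bound to the finite-particle objective, and then to the fourth power of the norm of its gradient. The first application shows that the gradient is square integrable against the learning rate. The second shows that its norm converges. The limit must therefore be zero.
3. We compare the finite-particle and mean-field gradients by coupling two stationary systems. Both gradients are averages of one function of four particles.

We prove the moment, mixing and propagation-of-chaos estimates that these steps require. The only results used without proof are those of textbook stochastic calculus.

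**Sharper conclusions.** The learning rate only has to satisfy $\int_0^\infty\gamma_t\,\mathrm dt=\infty$ and $\int_0^\infty\gamma_t^2\,\mathrm dt<\infty$. The finite-particle error is $O(N^{-1/(2+2\alpha)})$ in every dimension, where $\alpha$ measures the degeneracy of convexity of the potentials. The fixed-$N$ $\mathrm L^2$ rate of [11] also follows in a few lines. We do not revisit the joint-limit $\mathrm L^2$ bounds or the central limit theorems of [11], which are separate results under additional hypotheses.

### 1.2 Related Work

**Online Parameter Estimation in Continuous Time.** The proof in [11] follows Sirignano and Spiliopoulos [14], who combined Poisson equations with the excursion argument of Bertsekas and Tsitsiklis [2]. It takes estimates for the Poisson equation from [10], and bounds for empirical measures from [6]. Two subsequent papers [12, 13] study different estimators, built from simulated particles. The latter again uses a Poisson equation, for globally Lipschitz coefficients and a compact convex parameter set.

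**Stochastic Approximation.** The Poisson equation is the classical tool for Markovian noise [1]. A common alternative is to condition on the state one mixing time in the past. This typically costs logarithmic factors in the conditions on the step size [16], and so would not give the full theorem here. Our estimate conditions each increment at its own time. It can be viewed as a version in expectation of the summation by parts in [1]. Bottou [3] used the squared norm of the gradient as a second Lyapunov function for independent data, and our fourth power adapts that idea.

**Couplings.** Our estimates on the particle system use known methods. The moment bounds via differences of particles, and the synchronous coupling, follow Cattiaux, Guillin and Malrieu [4]; see also [17]. The mixing bound uses the reflection coupling of Lindvall and Rogers [8], with a concave function of the distance as in Eberle [5].

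### 1.3 Paper Organisation

Section 2 describes the model, and Section 3 recalls the estimators. Section 4 states the results, and Section 5 concludes. Appendix A proves the estimates on the particle system. Appendix B contains the convergence argument.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_r$ for the norm of $\mathrm L^r(\mathbb P)$, and $\mu(\varphi)=\int\varphi\,\mathrm d\mu$. For a function $\varphi$ on a Euclidean space, let

$$|\varphi|_{(q)}=\sup_x\frac{|\varphi(x)|}{(1+|x|)^q}.$$

The parameter set $\Theta\subseteq\mathbb R^p$ is open, but need not be bounded or convex. We call $\varphi(\theta,x)$ *regular* if there exist $C,q\ge0$ such that, for all $\theta\in\Theta$ and all $x,y$,

$$|\varphi(\theta,x)|\le C(1+|x|)^q,\qquad|\varphi(\theta,x)-\varphi(\theta,y)|\le C|x-y|(1+|x|+|y|)^q.\tag{1}$$

Constants may change from line to line, and never depend on $t$ or $\theta$. Those denoted by $C$ or $c$ may depend on $N$. Those denoted by $K$ do not.

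### 2.2 The Model

Given a confinement potential $V(\theta,\cdot)$ and an interaction potential $W(\theta,\cdot)$, both continuously differentiable on $\mathbb R^d$, set

$$b(\theta,x,y)=-\nabla V(\theta,x)-\nabla W(\theta,x-y),\qquad B(\theta,x,\mu)=\int b(\theta,x,y)\,\mu(\mathrm dy).$$

Let $\theta_\star\in\Theta$ be the true parameter, which is denoted by $\theta_0$ in [11]. For $N\ge3$ and $x\in(\mathbb R^d)^N$, let $\mu_x=\frac1N\sum_a\delta_{x^a}$ and $\beta^a(x)=B(\theta_\star,x^a,\mu_x)$. The particles solve

$$\mathrm dx^a_t=\beta^a(x_t)\,\mathrm dt+\sigma\,\mathrm dw^a_t,\qquad a\in[N]=\{1,\dots,N\}.\tag{2}$$

Here $\sigma\in\mathbb R^{d\times d}$ is invertible, and $w=(w^1,\dots,w^N)$ is a standard Brownian motion for a filtration $(\mathcal F_t)$. The initial positions are $\mathcal F_0$-measurable and i.i.d. with law $\mu_0$.

### 2.3 The Mean-Field Model

Let $\pi$ be the stationary law of the MVSDE at $\theta_\star$. That is, $B(\theta_\star,\cdot,\pi)$ is well defined, and

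$$\mathrm dy_t=B(\theta_\star,y_t,\pi)\,\mathrm dt+\sigma\,\mathrm dw^1_t\tag{3}$$

has a solution with law $\pi$ at all times. The objective is defined through $\pi$, so its existence is part of the setting of [11]; see also [4]. We assume nothing else about $\pi$, apart from a normalisation of its mean in case (b) below.

### 2.4 Model Assumptions

A potential $U$ satisfies condition $C(A,\alpha)$, with $A>0$ and $\alpha\ge0$, if

$$\langle x-y,\nabla U(x)-\nabla U(y)\rangle\ge A\varepsilon^\alpha(|x-y|^2-\varepsilon^2)\tag{4}$$

for all $x,y\in\mathbb R^d$ and $\varepsilon\in(0,1)$. By continuity, (4) then also holds for $\varepsilon=1$. The following conditions are implied by Assumptions 2, 3 and 5 of [11].

**Assumption 1.** All moments of $\mu_0$ are finite.

**Assumption 2.** The potential $W_\star=W(\theta_\star,\cdot)$ is even. Writing $V_\star=V(\theta_\star,\cdot)$, either

- (a) $V_\star$ satisfies $C(A,\alpha)$ and $W_\star$ is convex, or
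- (b) $V_\star=0$ and $W_\star$ satisfies $C(A,\alpha)$.

**Assumption 3.** The functions $\nabla V$ and $\nabla W$ are of class $C^3$ in $\theta$, and their $\theta$-derivatives of orders $0,1,2,3$ are regular.

In case (b) we follow the conventions of [11]: the observations are the centred particles, and $\pi$ has mean zero. To treat the two cases together, let

$$\mathcal X=(\mathbb R^d)^N\ \text{ in case (a)},\qquad\mathcal X=\Big\{x\in(\mathbb R^d)^N:\sum_ax^a=0\Big\}\ \text{ in case (b)},$$

and let $\Pi$ be the orthogonal projection onto $\mathcal X$. In case (b), $\beta$ is unchanged by a common translation of the particles, and its components sum to zero because $\nabla W_\star$ is odd. Hence, in both cases, $\Pi$ commutes with $\beta$ and with $S=I_N\otimes\sigma$. The observed process $X_t=\Pi x_t$ therefore solves

$$\mathrm dX_t=\beta(X_t)\,\mathrm dt+S\,\mathrm d\tilde w_t,\tag{5}$$

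where $\tilde w=\Pi w$ is a standard Brownian motion in $\mathcal X$, and $S$ is invertible on $\mathcal X$. We denote the semigroup of (5) by $(P_t)$.

## 3 Methodology

### 3.1 The Objective Function

Let $Q=(\sigma\sigma^\top)^{-1}$. The asymptotic negative log-likelihood is

$$\mathcal L(\theta)=\frac12\int\big|Q^{1/2}\big(B(\theta,x,\pi)-B(\theta_\star,x,\pi)\big)\big|^2\,\pi(\mathrm dx).\tag{6}$$

### 3.2 The Algorithms

Fix distinct $i,j,k\in[N]$, and let $G=\partial_\theta B\in\mathbb R^{p\times d}$. Both estimators of [11] start from an $\mathcal F_0$-measurable point $\theta_0\in\Theta$, and solve

$$\mathrm d\theta_t=-\gamma_t\,G(\theta_t,X^i_t,\nu_{X_t})\,Q\,\big[B(\theta_t,X^i_t,\nu'_{X_t})\,\mathrm dt-\mathrm dX^i_t\big].\tag{7}$$

The *averaged estimator* has $\nu_x=\nu'_x=\mu_x$. The *three-particle estimator* has $\nu_x=\delta_{x^j}$ and $\nu'_x=\delta_{x^k}$. Everything below applies to either choice.

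Substituting (5) into (7) gives

$$\mathrm d\theta_t=-\gamma_t\,h(\theta_t,X_t)\,\mathrm dt+\gamma_t\,\chi(\theta_t,X_t)\,\mathrm d\tilde w_t,\tag{8}$$

where

$$h(\theta,x)=G(\theta,x^i,\nu_x)\,Q\,\big[B(\theta,x^i,\nu'_x)-\beta^i(x)\big],\qquad\chi(\theta,x)v=G(\theta,x^i,\nu_x)\,Q\,\sigma v^i.$$

Let $\mathcal C$ be the class of functions on $\Theta\times\mathcal X$ which are $C^2$ in $\theta$, and whose $\theta$-derivatives of orders $0,1,2$ are regular. This class is closed under sums and products. By Assumption 3, it contains $h$ and $\chi$.

## 4 Theoretical Results

Assumptions 1–3 are in force from now on.

### 4.1 Preliminary Results

The first two results concern the model alone.

**Proposition 4.** *The process (5) has a unique invariant law $\pi^N$, which is exchangeable. For every $r\ge1$,*

$$\sup_t\|X_t\|_r<\infty,\qquad\sup_N\int|x^1|^r\,\pi^N(\mathrm dx)<\infty,\qquad\int|y|^r\,\pi(\mathrm dy)<\infty.$$

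*Moreover, for every $q\ge0$ there exist $C,c>0$ such that, for all measurable $\varphi$ with $|\varphi|_{(q)}<\infty$,*

$$|P_t\varphi(x)-\pi^N(\varphi)|\le Ce^{-ct}\,|\varphi|_{(q)}\,(1+|x|)^{q+1}.\tag{9}$$

*Proof.* See Appendix A.1. ∎

For $f\in\mathcal C$, write $\bar f(\theta)=\pi^N(f(\theta,\cdot))$. By dominated convergence, $\bar f$ is $C^2$, and is bounded together with its first two derivatives. In particular, $f-\bar f\in\mathcal C$. As in [11], we introduce the finite-particle objective

$$\mathcal L^N(\theta)=\frac12\int\big\langle B(\theta,x^i,\nu_x)-\beta^i(x),\;Q\,[B(\theta,x^i,\nu'_x)-\beta^i(x)]\big\rangle\,\pi^N(\mathrm dx).\tag{10}$$

**Proposition 5.** *The function $\mathcal L^N$ is bounded, and $\partial_\theta\mathcal L^N=\bar h$. Moreover,*

$$\sup_{\theta\in\Theta}|\partial_\theta\mathcal L^N(\theta)-\partial_\theta\mathcal L(\theta)|\le K\varepsilon_N,\qquad\varepsilon_N:=N^{-\frac1{2(1+\alpha)}}.\tag{11}$$

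*Proof.* See Appendix A.2. ∎

### 4.2 Main Results

**Assumption 6.** The learning rate $\gamma:[0,\infty)\to[0,\infty)$ is deterministic and measurable, with $\int_0^\infty\gamma_t\,\mathrm dt=\infty$ and $\int_0^\infty\gamma_t^2\,\mathrm dt<\infty$. The estimator satisfies $\mathbb P(\theta_t\in\Theta\text{ for all }t\ge0)=1$.

The condition on $\gamma$ is weaker than [11, Assumption 23]. The condition on the estimator is the one imposed in [11, Theorem 26], and is automatic when $\Theta=\mathbb R^p$.

#### 4.2.1 Convergence

Define the square-summable sequence

$$\lambda_0=1,\qquad\lambda_n=\Big(\int_{n-1}^n\gamma_t^2\,\mathrm dt\Big)^{1/2}\quad(n\ge1).$$

Our key estimate allows us, in expectation, to replace an observable by its equilibrium average along the path of the estimator.

**Lemma 7.** *Suppose that Assumption 6 holds, and let $f\in\mathcal C$ be real-valued. For every integer $m\ge1$ and every $t\in(m-1,m]$,*

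$$\big|\mathbb E[f(\theta_t,X_t)-\bar f(\theta_t)]\big|\le C\sum_{n=0}^me^{-c(m-n)}\lambda_n.\tag{12}$$

*Consequently,*

$$\int_0^\infty\gamma_t\,\big|\mathbb E[f(\theta_t,X_t)-\bar f(\theta_t)]\big|\,\mathrm dt<\infty.\tag{13}$$

*Proof.* See Appendix B.1. ∎

Although the lemma only concerns expectations, it is enough for almost sure convergence. The next result contains [11, Proposition 24].

**Proposition 8.** *Suppose that Assumption 6 holds. Then*

$$\mathbb E\int_0^\infty\gamma_t\,|\partial_\theta\mathcal L^N(\theta_t)|^2\,\mathrm dt<\infty,\tag{14}$$

*and $\partial_\theta\mathcal L^N(\theta_t)\to0$ almost surely as $t\to\infty$.*

*Proof.* See Appendix B.2. ∎

We now obtain the main theorem.

**Theorem 9.** *For each $N\ge3$, let $(\theta^N_t)$ be the averaged or the three-particle estimator. Suppose that Assumptions 1–3 hold, and that Assumption 6 holds for every $N$. Then, almost surely,*

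$$\limsup_{t\to\infty}|\partial_\theta\mathcal L(\theta^N_t)|\le KN^{-\frac1{2(1+\alpha)}}\qquad\text{for all }N\ge3.$$

*In particular, $\lim_{N\to\infty}\limsup_{t\to\infty}|\partial_\theta\mathcal L(\theta^N_t)|=0$ almost surely.*

*Proof.* By Proposition 5, $|\partial_\theta\mathcal L(\theta^N_t)|\le|\partial_\theta\mathcal L^N(\theta^N_t)|+K\varepsilon_N$. Apply Proposition 8, and discard one null set for each $N$. ∎

**Remark 10.** The counterpart of (11) in [11, Proposition 21] has an additional term, coming from the empirical measure. That term is of order $N^{-1/4}$ at best, and of order $N^{-1/d}$ when $d>4$. For $\alpha=0$, our bound is $N^{-1/2}$ in every dimension.

#### 4.2.2 Convergence Rates

The next result is not needed for Theorem 9. It shows that Lemma 7 also gives the rate in [11, Theorem 30].

**Corollary 11.** *Fix $N$, and suppose that Assumption 6 holds. Suppose that $\Theta$ is convex, and that $\mathcal L^N$ is $\eta$-strongly convex with minimiser $\theta^\circ\in\Theta$. Let $\gamma$ be positive, non-increasing and absolutely continuous, with*

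$$\Phi_{0,t}+\int_0^t(\gamma_s^2+|\dot\gamma_s|)\,\Phi_{s,t}\,\mathrm ds=O(\gamma_t),\qquad\Phi_{s,t}:=e^{-2\eta\int_s^t\gamma_v\,\mathrm dv}.$$

*Then $\mathbb E|\theta_t-\theta^\circ|^2=O(\gamma_t)$ and $|\theta^\circ-\theta_\star|\le K\varepsilon_N/\eta$. For the averaged estimator, $\theta^\circ=\theta_\star$.*

*Proof.* See Appendix B.3. ∎

## 5 Conclusion

We have derived the convergence theorem of [11] from a telescoping sum, two Lyapunov functions, and two standard couplings. For fixed $N$, the argument uses only the moments of the data, the mixing bound (9), the regularity of the update, and the fact that the mean update is a gradient. It never differentiates with respect to the state. This may make it useful for hypoelliptic models, where the regularity of solutions to Poisson equations is harder to establish.

## A Proofs for Section 4.1

We first record two consequences of Assumption 2. Taking $\varepsilon=1$ in (4), and using the convexity of $W_\star$ in case (a), we have

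$$\langle x-x',\,b(\theta_\star,x,y)-b(\theta_\star,x',y)\rangle\le A-A|x-x'|^2,\qquad x,x',y\in\mathbb R^d.\tag{15}$$

Next, let $x,y\in\mathcal X$ and $z=x-y$. Since $\nabla W_\star$ is odd,

$$\begin{aligned}\langle z,\beta(x)-\beta(y)\rangle={}&-\sum_a\langle z^a,\nabla V_\star(x^a)-\nabla V_\star(y^a)\rangle\\&-\frac1{2N}\sum_{a,a'}\langle z^a-z^{a'},\nabla W_\star(x^a-x^{a'})-\nabla W_\star(y^a-y^{a'})\rangle.\end{aligned}$$

In case (a), apply (4) to the first sum, and discard the second by convexity. In case (b), apply (4) to the second sum, and use $\sum_{a,a'}|z^a-z^{a'}|^2=2N|z|^2$. In both cases,

$$\langle z,\beta(x)-\beta(y)\rangle\le-A\varepsilon^\alpha(|z|^2-N\varepsilon^2),\qquad0<\varepsilon\le1.\tag{16}$$

### A.1 Proof of Proposition 4

**Moments.** Suppose that $\mathrm dZ_t=\xi_t\,\mathrm dt+\Lambda\,\mathrm dw_t$, where $|\Lambda|^2\le K$ and $\langle Z_t,\xi_t\rangle\le K-\frac A2|Z_t|^2$. For an integer $m\ge1$, the Itô drift of $|Z|^{2m}$ is at most

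$$m(2m+1)K|Z|^{2m-2}-mA|Z|^{2m}\le\tfrac A2\big(K_m-|Z|^{2m}\big),$$

where $K_m$ depends only on $m$, $A$ and $K$. By localisation and Fatou's lemma, $Z$ does not explode, and

$$\mathbb E\big[|Z_t|^{2m}\,\big|\,\mathcal F_0\big]\le e^{-At/2}|Z_0|^{2m}+K_m.\tag{17}$$

This applies to three processes, with $K$ independent of $N$:

- $Z=X/\sqrt N$, by (16) with $y=0$ and $\varepsilon=1$, since $|\beta(0)|=\sqrt N\,|\nabla V_\star(0)|$;
- $Z=X^a-X^{a'}$, by (15) integrated in $y$ against $\mu_X$;
- the stationary solution of (3), by (15) with $x'=0$, integrated in $y$ against $\pi$.

The first choice shows that (5) is well posed, and that $\sup_t\|X_t\|_r\le C(1+\|X_0\|_r)$ for even $r$. Since $|x^1|\le N^{-1/2}|x|+\frac1N\sum_a|x^1-x^a|$, the first two choices show that, when $X_0=0$, each moment of $X^1_t$ is bounded uniformly in $t$ and $N$.

For the third choice, stationarity and Jensen's inequality give, for every $M>0$,

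$$\int\big(|y|^{2m}\wedge M\big)\,\pi(\mathrm dy)\le\int\big((e^{-At/2}|y|^{2m}+K_m)\wedge M\big)\,\pi(\mathrm dy).$$

Letting $t\to\infty$ and then $M\to\infty$ shows that all moments of $\pi$ are finite.

**Coupling.** Let $X$ solve (5) from $x$. Start $Y$ at $y$, and write $Z=X-Y$ and $v=S^{-1}Z/|S^{-1}Z|$. Up to the meeting time $\tau$, let

$$\mathrm dY_t=\beta(Y_t)\,\mathrm dt+S(I-2v_tv_t^\top)\,\mathrm d\tilde w_t,$$

and set $Y=X$ afterwards. By Lévy's characterisation, $Y$ also has semigroup $(P_t)$.

The noise in $Z$ is $2Z|S^{-1}Z|^{-1}\langle v,\mathrm d\tilde w\rangle$. It is parallel to $Z$, so $R=|Z|$ has no Itô correction before $\tau$. The diffusion coefficient of $R$ is at least $2s_0$, where $s_0$ is the smallest singular value of $\sigma$. By (16), with $\varepsilon\to0$ and with $\varepsilon=1$, the drift of $R$ is at most $-A(R^2-N)_+/R\le-A(R-\sqrt N)_+$.

Let $\psi(R)=2+R-e^{-R}$, so that $\psi\ge1$, $\psi'\ge1$ and $\psi''=-e^{-R}$. Before $\tau$, the drift of $\psi(R)$ is at most

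$$-A(R-\sqrt N)_+-2s_0^2e^{-R}\le-2c\,\psi(R)$$

for some $c>0$. Indeed, the ratio of the left-hand side to $-\psi(R)$ is continuous and positive on $[0,\infty)$, and tends to $A$ at infinity. Thus $e^{2c(t\wedge\tau)}\psi(R_{t\wedge\tau})$ is a non-negative local supermartingale, and

$$\mathbb P(\tau>t)\le e^{-2ct}(2+|x-y|).\tag{18}$$

**Equilibrium.** Take $x=0$ in (18), and integrate $y$ against $P_s(0,\cdot)$. This shows that $P_t(0,\cdot)$ and $P_{t+s}(0,\cdot)$ are within $Ce^{-2ct}$ in total variation, uniformly in $s$. Hence $P_t(0,\cdot)$ converges in total variation to an invariant law $\pi^N$. The limit inherits exchangeability and the uniform moment bounds. It is the only invariant law, since (18) gives $P_t(y,\cdot)\to\pi^N$ for every $y$.

Finally, by the Cauchy–Schwarz inequality,

$$|P_t\varphi(x)-P_t\varphi(y)|\le\|\varphi(X_t)-\varphi(Y_t)\|_2\,\mathbb P(\tau>t)^{1/2}\le Ce^{-ct}|\varphi|_{(q)}(1+|x|+|y|)^{q+1}.$$

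Integrating $y$ against $\pi^N$ gives (9). ∎

### A.2 Proof of Proposition 5

By Assumption 3 and Proposition 4, $\mathcal L^N$ is bounded, and we may differentiate (6) and (10) under the integral. The gradient of (10) is the $\pi^N$-mean of $\frac12(h+h')$, where $h'$ is obtained from $h$ by interchanging $\nu$ and $\nu'$. By exchangeability, $h$ and $h'$ have the same mean. Hence $\partial_\theta\mathcal L^N=\bar h$.

**Coupling at equilibrium.** Let $X$ solve (5), and let $Y^a$ solve (3) with noise $w^a$, for each $a\in[N]$. Take $(X_0,Y_0)\sim\pi^N\otimes\pi^{\otimes N}$. Then $X_t\sim\pi^N$ and $Y_t\sim\pi^{\otimes N}$ for all $t$, and the pairs $(X^a_t,Y^a_t)$ are exchangeable. The noise cancels in $Z=X-\Pi Y$, leaving

$$\dot Z=\beta(X)-\beta(\Pi Y)+\Pi\zeta,\qquad\zeta^a=\frac1N\sum_{a'}\big[b(\theta_\star,Y^a,Y^{a'})-B(\theta_\star,Y^a,\pi)\big].$$

Given $Y^a_t$, the summands with $a'\ne a$ are independent and centred. Therefore $\mathbb E|\zeta^a_t|^2\le K/N$, and $\mathbb E|\zeta_t|^2\le K$. By (16) and Young's inequality,

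$$\frac{\mathrm d}{\mathrm dt}\mathbb E|Z_t|^2\le-A\varepsilon^\alpha\,\mathbb E|Z_t|^2+2AN\varepsilon^{2+\alpha}+K\varepsilon^{-\alpha}.$$

Choose $\varepsilon=\varepsilon_N$, so that $\varepsilon^{-\alpha}=N\varepsilon^{2+\alpha}$. Grönwall's inequality then gives $\limsup_t\mathbb E|Z_t|^2\le KN\varepsilon_N^2$.

The quantity $\mathbb E|Y_t-\Pi Y_t|^2$ vanishes in case (a). In case (b), it equals $\int|y|^2\pi(\mathrm dy)$, because $\pi$ is centred. Since $N\varepsilon_N^2\ge1$, we can fix $t$ so large that

$$\mathbb E|X^a_t-Y^a_t|^2=\frac1N\,\mathbb E|X_t-Y_t|^2\le K\varepsilon_N^2,\qquad a\in[N].\tag{19}$$

**Comparison of the gradients.** Consider the regular function

$$\Psi(\theta,x,y_1,y_2,y_3)=\partial_\theta b(\theta,x,y_1)\,Q\,\big[b(\theta,x,y_2)-b(\theta_\star,x,y_3)\big].$$

Its integral against $\pi^{\otimes4}$ is $\partial_\theta\mathcal L(\theta)$. Meanwhile, $h(\theta,x)$ is the average of $\Psi(\theta,x^i,x^{a_1},x^{a_2},x^{a_3})$ over $(a_1,a_2,a_3)$. These triples range over $[N]^3$ for the averaged estimator, and over $\{j\}\times\{k\}\times[N]$ for the three-particle estimator.

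Apply (1) and the Cauchy–Schwarz inequality to each term of this average. By (19) and the uniform moment bounds,

$$|\bar h(\theta)-\mathbb Eh(\theta,Y_t)|=|\mathbb E[h(\theta,X_t)-h(\theta,Y_t)]|\le K\varepsilon_N.$$

In $\mathbb Eh(\theta,Y_t)$, each term for which $i,a_1,a_2,a_3$ are distinct equals $\partial_\theta\mathcal L(\theta)$. The other terms form a proportion at most $6/N$, and all terms are bounded by $K$. Hence $|\mathbb Eh(\theta,Y_t)-\partial_\theta\mathcal L(\theta)|\le K/N\le K\varepsilon_N$, which proves (11). ∎

## B Proofs for Section 4.2

Throughout this appendix, $N$ is fixed. Let $F\in C^2(\Theta)$ have first and second derivatives bounded by $M$. Since the estimator stays in $\Theta$, Itô's formula and (8) give

$$\mathrm dF(\theta_t)=-\gamma_t\langle\partial_\theta F,h\rangle\,\mathrm dt+\mathrm dR^F_t,\qquad\mathrm dR^F_t=\gamma_t\langle\partial_\theta F,\chi\,\mathrm d\tilde w_t\rangle+\tfrac12\gamma_t^2\operatorname{Tr}(\chi^\top\partial^2_\theta F\,\chi)\,\mathrm dt.\tag{20}$$

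Here $R^F_0=0$, and all functions are evaluated at $(\theta_t,X_t)$. By Proposition 4, $h(\theta_t,X_t)$ and $\chi(\theta_t,X_t)$ are bounded in every $\mathrm L^r$, uniformly in $t$. Since $\gamma$ is square integrable, this has two consequences.

First, $R^F$ is the sum of an $\mathrm L^2$-bounded martingale and a process of integrable total variation. Hence *$R^F_t$ is bounded in $\mathrm L^1$ and converges almost surely.*

Second, for $r\ge2$, the Minkowski and Burkholder–Davis–Gundy inequalities give

$$\|F(\theta_t)-F(\theta_s)\|_r\le C_rM\lambda_n,\qquad n-1\le s\le t\le n.\tag{21}$$

Here we have used $\int_{n-1}^n\gamma_t\,\mathrm dt\le\lambda_n$ and $\lambda_n^2\le C\lambda_n$.

### B.1 Proof of Lemma 7

Replacing $f$ by $f-\bar f$, we may assume that $\bar f=0$. Let $q$ be an exponent for which $f$, $\partial_\theta f$ and $\partial_\theta^2f$ satisfy (1). Fix $t\in(m-1,m]$, put $t_n=n\wedge t$, and define the random functions

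$$\Delta_0=f(\theta_0,\cdot),\qquad\Delta_n=f(\theta_{t_n},\cdot)-f(\theta_{t_{n-1}},\cdot)\quad(1\le n\le m).$$

They sum to $f(\theta_t,\cdot)$. Each $\Delta_n$ is $\mathcal F_{t_n}$-measurable, and satisfies $\pi^N(\Delta_n)=0$.

**The increments are small.** We claim that

$$\big\|\,|\Delta_n|_{(q+1)}\big\|_2\le C\lambda_n.\tag{22}$$

This is clear for $n=0$. For $n\ge1$ and convex $\Theta$, it follows from the mean value theorem and (21), applied to the coordinates of $\theta$.

For a general open set $\Theta$, we use Kolmogorov's chaining argument. Identify $\mathcal X$ with $\mathbb R^D$, and take $r=D+1$. Let $z\in\mathbb Z^D$, and let $x,y$ lie in the cube $z+[0,1]^D$. Applying (21) to $f(\cdot,x)$ and to $f(\cdot,x)-f(\cdot,y)$ gives

$$\|\Delta_n(x)\|_r\le M_z,\qquad\|\Delta_n(x)-\Delta_n(y)\|_r\le M_z|x-y|,\qquad M_z=C\lambda_n(1+|z|)^q.$$

The cube contains $O(2^{\ell D})$ pairs of neighbouring dyadic points of level $\ell$. The largest increment of $\Delta_n$ over these pairs thus has $\mathrm L^r$ norm at most $CM_z2^{\ell(D/r-1)}$, which is summable in $\ell$. Since $\Delta_n$ is continuous, the supremum of $|\Delta_n|$ over the cube has $\mathrm L^r$ norm at most $CM_z$. Summing over the cubes,

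$$\mathbb E\,|\Delta_n|_{(q+1)}^r\le C\lambda_n^r\sum_{z\in\mathbb Z^D}(1+|z|)^{-r}\le C\lambda_n^r.$$

This proves (22).

**The increments are forgotten.** Condition on $\mathcal F_{t_n}$ and use the Markov property. By (9), the Cauchy–Schwarz inequality and (22),

$$\begin{aligned}|\mathbb E\,\Delta_n(X_t)|&=\big|\mathbb E\,(P_{t-t_n}\Delta_n)(X_{t_n})\big|\\&\le Ce^{-c(t-t_n)}\,\mathbb E\big[|\Delta_n|_{(q+1)}(1+|X_{t_n}|)^{q+2}\big]\le Ce^{-c(t-t_n)}\lambda_n.\end{aligned}$$

Since $t-t_n\ge m-n-1$, summing over $n$ gives (12). Finally, using $2\lambda_m\lambda_n\le\lambda_m^2+\lambda_n^2$, the integral in (13) is at most

$$C\sum_{0\le n\le m}e^{-c(m-n)}\lambda_m\lambda_n\le C\sum_{n\ge0}\lambda_n^2<\infty.\qquad∎$$

### B.2 Proof of Proposition 8

Write $u=\partial_\theta\mathcal L^N=\bar h$. Recall that $\mathcal L^N$ is bounded, and that $u$ is $C^2$ and bounded together with its first two derivatives.

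**The gradient is square integrable.** Take $F=\mathcal L^N$ in (20). Since $F$ is bounded and $R^F$ is bounded in $\mathrm L^1$,

$$\sup_T\int_0^T\gamma_t\,\mathbb E\langle u(\theta_t),h(\theta_t,X_t)\rangle\,\mathrm dt<\infty.$$

The function $f=\langle u,h\rangle$ belongs to $\mathcal C$, and $\bar f=|u|^2$. Thus (13) gives (14).

**The norm of the gradient converges.** Now take $F=|u|^4$ in (20). Since $u$ and $\partial_\theta u$ are bounded,

$$|\langle\partial_\theta F,h\rangle|\le C|u|^3|h|\le Cg,\qquad g:=|u|^2(1+|h|^2).$$

The function $g$ belongs to $\mathcal C$, and $\bar g\le C|u|^2$. By (13) and (14),

$$\mathbb E\int_0^\infty\gamma_t\,g(\theta_t,X_t)\,\mathrm dt<\infty.$$

Hence $\int_0^\infty\gamma_t\langle\partial_\theta F,h\rangle\,\mathrm dt$ converges absolutely, almost surely. Since $R^F_t$ also converges, $|u(\theta_t)|^4$ has an almost sure limit. By (14) and $\int_0^\infty\gamma_t\,\mathrm dt=\infty$, this limit is zero. ∎

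### B.3 Proof of Corollary 11

We follow the Grönwall argument of [15], with (12) in place of the Poisson equation. Again let $u=\partial_\theta\mathcal L^N$. Strong convexity gives $\langle\theta-\theta^\circ,u(\theta)\rangle\ge\eta|\theta-\theta^\circ|^2$, and hence $\eta|\theta-\theta^\circ|\le|u(\theta)|$. In particular, $\Theta$ is bounded.

Taking $\theta=\theta_\star$ proves the claims about $\theta^\circ$. Indeed, $|u(\theta_\star)|\le K\varepsilon_N$ by (11), since $\partial_\theta\mathcal L(\theta_\star)=0$. For the averaged estimator, $h(\theta_\star,\cdot)=0$.

As $\gamma$ is non-increasing, $\lambda_n\le\int_{n-2}^{n-1}\gamma_s\,\mathrm ds$ for $n\ge2$. The right-hand side of (12) is therefore at most

$$C\Big(e^{-ct}+\int_0^te^{-c(t-s)}\gamma_s\,\mathrm ds\Big)\le C\Big(e^{-ct}+\gamma_t+\int_0^te^{-c(t-s)}|\dot\gamma_s|\,\mathrm ds\Big)\le C\gamma_t.$$

The first step is an integration by parts. The second uses the hypothesis on $\gamma$, together with $e^{-c(t-s)}\le C\Phi_{s,t}$. The latter follows from $2\eta\gamma\le c+\eta^2\gamma^2/c$.

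Since $\Theta$ is bounded, we may apply (20) to $F=|\theta-\theta^\circ|^2$, and (12) to $f=\langle\theta-\theta^\circ,h\rangle$. Writing $H(t)=\mathbb E|\theta_t-\theta^\circ|^2$, we obtain $H'(t)\le-2\eta\gamma_tH(t)+C\gamma_t^2$. Hence

$$H(t)\le\Phi_{0,t}H(0)+C\int_0^t\gamma_s^2\,\Phi_{s,t}\,\mathrm ds=O(\gamma_t).\qquad∎$$
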